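# Near-Optimal Unrolling of Unstructured Control-Flow Graphs for Forward Symbolic Execution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symbolic executor that merges states must decide in which order to execute instructions. In code with loops, the usual orders can waste a factor proportional to the size of the program. We show that every control-flow graph (CFG), reducible or not, has a near-optimal order, which can be computed in expected polynomial time. Let the CFG have $n$ labels and positive integer cycle costs, and let $m_T(v)$ be the largest number of visits to label $v$ on one complete CFG path of at most $T$ cycles. All these paths can be covered together by executing each $v$ symbolically only $O(\log n\log\log n)\cdot m_T(v)$ times. With exact merging and pruning, the same bound holds in expectation for an executor that is not told $T$, where $T$ is the program's worst-case execution time. If all these paths are feasible, an executor that works by single steps and merges needs at least $m_T(v)$ steps at $v$. On some CFGs it must lose a further factor $\Omega(\log n)$, whereas a constant factor suffices for while-programs. The bounds count symbolic steps, not solver time, and assume that the CFG, including the targets of indirect jumps, is given.

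## 1 Introduction

Machine code need not have a loop structure. Compilers and assembly programmers produce loops with several entries, shared tails and computed jumps, and a binary verifier has to accept whatever control-flow graph (CFG) results. Lindner et al. [1] give a machine-checked calculus for forward symbolic execution of such code, and use it to verify contracts and execution time bounds. Their executors counter path explosion by merging symbolic states that have the same program counter. The calculus determines which operations are sound. It leaves open in which order to apply them, and how much work the best order needs.

The order matters because two states can be merged only while both wait at the same label. In acyclic code, a topological order executes each instruction once. Loops create a dilemma. An executor that waits for a loop to drain must run the loop again for every later arrival, and an executor that does not wait must repeat the code behind the loop. The generic solution executes each of the $n$ instructions once per clock value, which takes about $nT$ symbolic steps for $T$ cycles.

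There is an obvious lower bound. If some run visits a label $v$ a total of $m_T(v)$ times, then $v$ needs that many symbolic steps. It is not clear that this bound can be approached, since different runs visit labels in conflicting orders. For instance, each permutation of $n$ labels visits every label once, but a sequence that contains all permutations has length $\Omega(n^2)$.

We show that such conflicts cost little for the time-bounded paths of a CFG. Up to a nearly logarithmic factor, *covering all paths executes each instruction no more often than the single path that is worst for that instruction*. Our contributions are as follows.

1. We show that merge orders are equivalent to priorities on pairs of a label and a cycle count (Sec. 3).
2. For every CFG and budget $T$, we construct a priority that executes every label $v$ at most $O(\log n\log\log n)\cdot m_T(v)$ times, where $m_T(v)$ is taken over CFG paths. With exact merging and pruning, a priority computed without knowing $T$ achieves this in expectation (Theorem 1, proved in Sec. 4).
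3. We separate structured from unstructured code. The factor is constant for while-programs (Theorem 2) and must be $\Omega(\log n)$ on some CFGs (Theorem 3). It is also at least the integrality gap of directed feedback vertex set, so an asymptotically smaller general factor would improve Seymour's bound on that gap (Theorem 4).
4. We derive near-minimum acyclic unrollings and, for processors with data-independent latencies, near-optimal constant-time code by predication (Sec. 6).

The upper bounds hold for all programs with the given CFG. Optimality holds for each CFG and each budget, in the worst case over these programs. A program with many infeasible paths may admit a better order. The lower bounds concern executors that proceed by single steps, and do not cover loop invariants or the reuse of summaries.

## 2 Background

### 2.1 Programs and control-flow graphs

A *CFG* is a directed graph $G=(V,E)$ with an entry label $s$ and a positive integer cost $\ell(u,v)$, in cycles, on each edge. Self-loops are allowed. We assume $n=|V|\ge4$, take logarithms to base 2, and write $[R]=\{0,\dots,R-1\}$. Numbers in the input are written in binary.

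Let $d(u,v)$ be the least cost of a walk from $u$ to $v$. Let $g(v)$ be the least cost of a closed walk through $v$ with at least one edge. Both may be infinite.

A *program with CFG $G$* is a deterministic program with a precondition, whose executions start at $s$ and follow edges of $G$. Thus $G$ contains all feasible targets of indirect jumps, and possibly more. A *run* is the label sequence of an execution, and its *clock* is the cost of the edges taken so far. Runs end at labels in a set $F\subseteq V$.

For an integer budget $T$, let $W_T$ be the set of walks from $s$ to $F$ of cost at most $T$. Taking $F=V$ gives all path prefixes within the budget, as in bounded model checking. Let $m_T(v)$ be the largest number of occurrences of $v$ in a walk of $W_T$, and define the *slack*
$$D(v)=T-d(s,v)-d(v,F).$$
The cheapest walk from $s$ to $F$ with at least $i\ge1$ visits to $v$ costs $d(s,v)+(i-1)g(v)+d(v,F)$. Hence $m_T(v)=0$ if $D(v)<0$, and otherwise
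$$m_T(v)=1+\left\lfloor \frac{D(v)}{g(v)}\right\rfloor\ \ge\ \frac{D(v)+1}{g(v)}. \tag{1}$$

### 2.2 Executors and schedules

As in [1], a symbolic state consists of a concrete label, a symbolic store and a path condition. A *step-and-merge executor* keeps a pool of pending states. It may split, simplify or overapproximate them, merge states with the same label, and drop infeasible states. We charge nothing for these operations. A *step at $v$* replaces a state at $v$ by its successors and retires the executions that end at $v$. The executor finishes when no state is pending.

**Definition 1.** A *schedule* for $W_T$ is a word $\sigma\in V^*$ that contains every walk of $W_T$ as a subsequence. We write $|\sigma|_v$ for the number of occurrences of $v$ in $\sigma$.

Executing a schedule from left to right, with one merged state per label, carries every run in $W_T$ to its end. Each run follows its leftmost embedding in $\sigma$, and no feasibility checks are needed.

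Conversely, a concrete execution advances only when a step is applied at its current label. The steps of a finished executor therefore contain every run as a subsequence. Moreover, for every $G$, $F$ and $T$, some program has exactly the runs $W_T$. Its input is a list of labels, its precondition says that the list is in $W_T$, and each instruction branches to the next listed label or halts at the end of the list. On this program the steps of every executor form a schedule.

Lower bounds for schedules are thus lower bounds for executors. The simplest one is
$$|\sigma|_v\ge m_T(v)\qquad\text{for all } v. \tag{2}$$

### 2.3 Running example

Consider the cycle $v_1\to v_2\to\dots\to v_n\to v_1$ with a self-loop at $v_1$, which is a short loop inside a long one. Let all costs be 1, and let $s=v_1$, $F=\{v_n\}$ and $T=n^2$. Suppose that the runs are exactly $W_T$. Then $\sum_v m_T(v)=\Theta(n^2)$, but three standard orders each take $\Theta(n^3)$ steps.

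- **Lockstep** merges only states with equal clocks. Every label is reached at $\Theta(T)$ clock values.
- **Round robin** repeats $v_1v_2\cdots v_n$. Some run stays at $v_1$ for $\Theta(T)$ rounds, and in each of these rounds another run leaves $v_1$ and visits all other labels.
- **Innermost first** drains the self-loop before it continues. This takes about $T-in$ steps in the $i$-th outer iteration.

A good order interrupts the inner loop every $n$ steps. The word $(v_1^{\,n}v_2\cdots v_n)^{n+1}$ is a schedule of length $O(n^2)$, since each round finishes a run or advances it by at least $n$ steps.

### 2.4 Challenges and approach

The example suggests executing $v$ about once per $g(v)$ cycles. There are three obstacles to doing so in general.

**Overlapping cycles.** An unstructured CFG has no natural places at which to interrupt a loop. We cut the set of label–time pairs along balls whose radii move with the clock (Sec. 4.2).

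**Many time scales.** The values $g(v)$ may span many orders of magnitude, so we cannot afford to lose a constant factor at each scale. We combine the scales lexicographically, which makes their costs add up to a geometric series (Sec. 4.1).

**Unknown budgets.** In worst-case execution time (WCET) analysis, $T$ is the quantity to be found. Our priorities are periodic in the clock, and one random shift serves every $T$.

## 3 Priorities

A *key* is a map $\kappa$ from a subset of $V\times\mathbb Z$ to a totally ordered set. Tuples are always ordered lexicographically. A time $t$ is a *breakpoint* of $v$ if $\kappa(v,t)\ne\kappa(v,t-1)$.

**Definition 2.** A key $\kappa$ is *monotone* if, on its domain,

- $\kappa(v,t)\le\kappa(v,t')$ whenever $t\le t'$, and
- $\kappa(u,t)\le\kappa(v,t')$ whenever $(u,v)\in E$ and $t'\ge t+\ell(u,v)$.

It is a *priority* if, in addition, the second inequality is always strict and different labels never share a value.

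A pair $(v,t)$ is *live* if $d(s,v)\le t\le T-d(v,F)$. For a priority $\pi$ defined on all live pairs, let $|\pi|_v$ be the number of its values on the live pairs with label $v$. The first lemma shows that an optimal order need only depend on the label and the cycle counter.

**Lemma 1.** Every priority $\pi$ on the live pairs gives a schedule $\sigma$ with $|\sigma|_v=|\pi|_v$ for all $v$. Every schedule $\sigma$ gives a priority $\pi$ on the live pairs with $|\pi|_v\le|\sigma|_v$ for all $v$.

*Proof.* Given $\pi$, list its values in increasing order and write down the label of each. A walk in $W_T$, annotated with its clock, is a sequence of live pairs with strictly increasing values. It is therefore a subsequence of this word.

Given $\sigma$ and a live pair $(v,t)$, consider the walks from $s$ to $v$ of cost at most $t$. There is at least one. Each extends to a walk in $W_T$, and so embeds in $\sigma$. Let $\pi(v,t)$ be the largest position at which the leftmost embedding of one of them ends. This position holds the label $v$ and is nondecreasing in $t$. Appending an edge to a walk moves the end of its leftmost embedding strictly to the right, so $\pi$ is a priority. ∎

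**The priority executor.** The executor keeps at most one pending state per label $v$, together with a lower bound $lo(v)$ on its clock. It starts with the initial state at $s$ and $lo(s)=0$, provided that the precondition is satisfiable. It then repeats the following while a state is pending.

1. Choose the pending label $v$ with least $\pi(v,lo(v))$. Put $t=lo(v)$, remove the state, and apply a step to it.
2. Drop the infeasible successors.
3. Merge each remaining successor, at a label $u$, with the pending state at $u$, if any. Set $lo(u)$ to the minimum of $t+\ell(v,u)$ and its old value, which counts as $\infty$ if no state was pending at $u$.

For this executor we assume that steps, feasibility checks and merges are exact. Two pending states have disjoint path conditions $\phi_1,\phi_2$ because the program is deterministic. Their exact merge has the path condition $\phi_1\vee\phi_2$, and its store selects between the two stores by $\phi_1$. In the calculus of [1], this merge is obtained by SIMPLIFY and CONSEQUENCE. The other operations are SYMBSTEP, SEQUENCE and INFEASIBLE, so no new rule is needed.

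**Lemma 2.** If all runs of the program lie in $W_T$, then the priority executor evaluates $\pi$ only at live pairs, and finishes after at most $|\pi|_v$ steps at each label $v$.

*Proof.* By induction, every state that is pending or about to be merged represents at least one execution. If the state is at $v$, its lower bound is at least $d(s,v)$ and at most the clock of each execution that it represents. These executions reach $F$ by time $T$, so the label and the lower bound form a live pair.

Suppose that a step is chosen with priority $p$. The other pending labels have larger priorities, because labels do not share values. The successors have larger priorities by strictness, and a merge keeps one of its two priorities. Thus the priorities of successive steps increase strictly, and each value is used at most once. ∎

We can now state the main result.

**Theorem 1.** There is a factor $K=O(\log n\log\log n)$ such that the following hold for every CFG $G$ with $n$ labels.

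**(a)** From $G$ alone, one can sample a priority $\pi$ on $V\times\mathbb Z$ such that, for all $F$, $T$ and $v$,
$$\mathbb E\,|\pi|_v\le K\,m_T(v).$$

**(b)** From $G$, $F$ and $T$, one can compute a priority $\pi$ on the live pairs such that $|\pi|_v\le K\,m_T(v)$ for all $v$ simultaneously. Hence $W_T$ has a schedule $\sigma$ with
$$m_T(v)\le|\sigma|_v\le K\,m_T(v)\qquad\text{for all } v.$$

Both constructions take expected polynomial time, and both priorities can be evaluated in polynomial time.

By Lemma 2, these bounds apply to the steps of the priority executor. In (a), we may take $T$ to be the true WCET, although the executor does not know it.

## 4 Constructing Priorities

### 4.1 From sweeps to priorities

A sweep handles one time scale. It changes value only a few times per period, and it isolates each label that lies on no short cycle.

**Definition 3.** Let $k,\lambda\ge1$. A *$(k,\lambda)$-sweep of period $R$* is a monotone key $\kappa$ on $V\times\mathbb Z$ with the following properties.

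- **(S1)** The breakpoints of each label repeat with period $R$, and there are at least one and at most $k$ per period.
- **(S2)** If $\kappa(u,t)=\kappa(v,t')$ and $u\ne v$, then $g(v)\le\lambda R$.

In this subsection, suppose that $G$ has a $(k,\lambda)$-sweep $\kappa_i$ of period $2^i$ for every $i\ge1$. Fix an order on $V$ and put $\kappa_0(v,t)=(t,v)$. This is a sweep of period 1 in which labels never share a value.

Let $h$ assign to each label an integer with $1\le h(v)\le g(v)$. Let $i(v)$ be the largest $i\ge0$ with $\lambda2^i<h(v)$, or 0 if there is none. Then
$$\frac{h(v)}{2\lambda}\le2^{i(v)}\le h(v). \tag{3}$$
With $I=\max_v i(v)$, define
$$\pi_h(v,t)=\big(\kappa_I(v,t),\ \kappa_{I-1}(v,t),\ \dots,\ \kappa_{i(v)}(v,t)\big).$$
Each label thus consults the sweeps from the coarsest one down to its own scale.

**Lemma 3.** The key $\pi_h$ is a priority. Every breakpoint of $v$ is a breakpoint of $v$ in some $\kappa_i$ with $i(v)\le i\le I$.

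*Proof.* No other label shares a value of $\kappa_{i(v)}$ with $v$. This is clear if $i(v)=0$, and otherwise it follows from (S2). So if a tuple of $v$ is a prefix of a tuple of $u$, then $u=v$ and the tuples are equal. Consequently labels do not share values, and any two distinct tuples differ at a position that both have. Since every component is monotone, so is $\pi_h$.

Strictness along an edge $(u,v)$ follows when $u\ne v$. For a self-loop we have $\ell(v,v)\ge g(v)\ge2^{i(v)}$, so by (S1) the edge passes a breakpoint of $\kappa_{i(v)}$. The claim about breakpoints is immediate. ∎

**Lemma 4.** Given these sweeps, both parts of Theorem 1 hold for $G$ with $K=132k\lambda$.

*Proof.* Labels with negative slack have no live pairs, so we consider only labels with $D(v)\ge0$.

**Part (a).** Put $h(v)=g(v)$ if this is finite, and $h(v)=1$ otherwise. Let $c(v)$ be the position of the strongly connected component of $v$ in a topological order. Draw $\theta$ uniformly from $[2^I]$, and define
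$$\pi(v,t)=\begin{cases}\big(c(v),\ \pi_h(v,t+\theta)\big)&\text{if } g(v)<\infty,\\ \big(c(v)\big)&\text{otherwise.}\end{cases}$$
A label with $g(v)=\infty$ is alone in its component and has no self-loop. So $\pi$ is a priority, and such a label has only one value.

For any other label, a fixed time is a breakpoint of the shifted $\kappa_i$ with probability at most $k/2^i$. By Lemma 3, (3) and (1),
$$\mathbb E\,|\pi|_v\le1+D(v)\sum_{i\ge i(v)}\frac{k}{2^i}\le1+\frac{4k\lambda D(v)}{g(v)}\le(1+4k\lambda)\,m_T(v).$$

**Part (b).** To obtain a worst-case bound, we keep each label away from sweeps whose periods exceed its window of live times. For a live pair $(v,t)$, put
$$a=t-d(s,v),\qquad b=T-d(v,F)-t,\qquad j=\lfloor\log(1+\max(a,b))\rfloor.$$
Define the *zone* of the pair to be $-j$ if $a\le b$, and $j$ if $a>b$.

When time passes or an edge is taken, $a$ does not decrease and $b$ does not increase, by the triangle inequality. So $j$ does not increase while $a\le b$. Once $a>b$, this remains true and $j$ does not decrease. The zone is therefore a monotone key.

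Put $h_j(v)=\min(g(v),2^j)$ and
$$\pi(v,t)=\big(\mathrm{zone}(v,t),\ \pi_{h_j}(v,t)\big).$$
The zone determines $j$, so $\pi$ is a priority by Lemma 3.

Fix $v$ and write $D=D(v)$. Since $a+b=D$, we have $(D+1)/2<1+\max(a,b)\le D+1$. Hence
$$2^j\le D+1<2^{j+2}. \tag{4}$$
So $v$ meets at most two values of $j$, and at most four zones.

Consider one of these zones. By (3) and (4), every period $2^i$ used in $\pi_{h_j}$ is at most $D+1$. Among the $D+1$ live times of $v$, the sweep $\kappa_i$ therefore has at most $2k(D+1)/2^i$ breakpoints. The sum over $i\ge i(v)$ is at most
$$\frac{4k(D+1)}{2^{i(v)}}\le\frac{8k\lambda(D+1)}{h_j(v)}\le32k\lambda\,m_T(v),$$
where the last step uses (1) and (4). Thus $|\pi|_v\le4(1+32k\lambda\,m_T(v))\le132k\lambda\,m_T(v)$.

In both parts, the number of sweeps used is polynomial in the input size. ∎

### 4.2 Sweeps for arbitrary graphs

It suffices to construct one period of a sweep. A monotone key $\kappa'$ on $V\times[R]$ extends to the monotone key
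$$\kappa(v,t)=\big(\lfloor t/R\rfloor,\ \kappa'(v,t\bmod R)\big), \tag{5}$$
which has one additional breakpoint per label and period. Let $L=\lceil\log\log n\rceil$.

**Lemma 5.** For every CFG and every power of two $R$, a $(9\log n,\ 8L)$-sweep of period $R$ can be computed in expected polynomial time.

*Proof.* A *region* is a set $X\subseteq V\times[R]$ in which the set $X_v$ of times of each label $v$ is an interval. Its *support* $S(X)$ is the set of labels with $X_v\ne\emptyset$. The following procedure splits a region into an ordered list of regions. We apply it to $V\times[R]$, and let $\kappa'$ give the position in the resulting list.

**Procedure Carve($X$).** Put $M=|S(X)|$ and $Y=X$. For a center $x\in S(Y)$, let $\delta$ be either the outward distance $d(x,\cdot)$ or the inward distance $d(\cdot,x)$, and put
$$n_j=|\{v\in S(Y):\delta(v)\le2jR\}|\qquad(0\le j\le L).$$
While some center and direction satisfy $n_L\le M/2$, choose them and perform the following *cut*.

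1. Choose $j<L$ with $\log(M/n_j)\le2\log(M/n_{j+1})$. Put $y=\log(M/n_{j+1})$ and $\mu=3y/R$.
2. Draw $\rho\in[R]$ with probability proportional to $e^{-\mu\rho}$.
3. Remove from $Y$ the *ball*
$$B=\begin{cases}\{(v,t)\in Y:\ \delta(v)\le2jR+\rho+t\}&\text{(outward)},\\ \{(v,t)\in Y:\ \delta(v)\le2jR+\rho+(R-1-t)\}&\text{(inward)}.\end{cases}$$
4. Call Carve($B$).

When no cut is possible, call the remaining $Y$ the *core*. Return the lists of the inward balls in order of creation, then the core if it is nonempty, and then the lists of the outward balls in reverse order of creation.

**The procedure is well defined.** We have $\log(M/n_L)\ge1$. If step 1 had no valid choice, then $\log(M/n_0)>2^L\ge\log n$, which is impossible because $n_0\ge1$. Note that $y\ge1$. A ball takes a prefix or a suffix of each interval $Y_v$, so both $B$ and $Y\setminus B$ are regions.

Every label in $B$ satisfies $\delta(v)\le2(j+1)R$. Hence
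$$|S(B)|\le n_{j+1}=M2^{-y}\le M/2. \tag{6}$$
The $n_j\ge M4^{-y}$ labels with $\delta(v)\le2jR$ leave $Y$ entirely. So the cuts made directly by one call satisfy
$$\sum4^{-y}\le1. \tag{7}$$
In particular, the procedure terminates after a bounded number of cuts.

**Monotonicity.** Suppose that $(u,t),(v,t')\in Y$ and $t'\ge t+d(u,v)$. If $(u,t)$ lies in an outward ball, then so does $(v,t')$, because
$$d(x,v)\le d(x,u)+d(u,v)\le2jR+\rho+t'.$$
Symmetrically, if $(v,t')$ lies in an inward ball, then so does $(u,t)$. An outward ball is listed after the rest of $Y$, and an inward ball before it. By induction, $\kappa'$ is monotone.

**Property (S2).** Each region in the final list is the core $Y$ of some call. Let $u\ne v$ be labels in $S(Y)$. Since no cut is possible, more than $M/2$ labels of $S(Y)$ can be reached from $u$ at cost at most $2LR$. Likewise, more than $M/2$ of them reach $v$ at cost at most $2LR$. As $|S(Y)|\le M$, the two sets meet, so $d(u,v)\le4LR$. By symmetry $d(v,u)\le4LR$, and hence $g(v)\le8LR$.

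**The effect of one cut.** Fix a label $v$. For a cut, let $r=|Y_v|$ be the length of its interval before the cut, and let $Z=|B_v|$. Let $\chi=1$ if $0<Z<r$, and $\chi=0$ otherwise. If $N_v$ is the sum of $\chi$ over all cuts in all calls, then $v$ ends up with $N_v+1$ intervals.

Put $q=e^{-\mu}$ and $\varepsilon=q^R/(1-q^R)=1/(e^{3y}-1)$. Define the *charge* of the cut as $C=\mu Z+\mu\varepsilon r$. We claim that, conditionally on everything before $\rho$ is drawn,
$$\mathbb E\big[2^{\chi}e^{-C}\big]\le1. \tag{8}$$

This is trivial if $r=0$ or $\delta(v)=\infty$. Otherwise $Z=\min(r,\max(0,\rho-\rho_0))$ for an integer $\rho_0$ determined by the past. For $i\in[R]$ we have
$$\Pr[\rho=i]=\frac{(1-q)q^i}{1-q^R},\qquad\Pr[\rho\ge i]=\frac{q^i-q^R}{1-q^R}.$$
Thus $\Pr[\rho=i]\le(1-q)(\Pr[\rho\ge i]+\varepsilon)$ for every integer $i$. Writing $P_i=\Pr[\rho\ge\rho_0+i]$, we obtain
$$\mathbb E[q^Z]=1-(1-q)\sum_{i=1}^{r}q^{i-1}P_i$$
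and
$$\mathbb E[\chi q^Z]=\sum_{i=1}^{r-1}q^i\Pr[\rho=\rho_0+i]\le(1-q)\sum_{i=1}^{r}q^{i-1}(P_i+\varepsilon).$$
Since $2^\chi=1+\chi$, adding these gives $\mathbb E[2^\chi q^Z]\le1+(1-q)\varepsilon r\le e^{\mu\varepsilon r}$. This proves (8).

**The total charge.** We show that the charges of $v$ always sum to at most $4\log n$. Distribute each charge over the times $t\in[R]$. A time $t$ receives $3y/R$ if $(v,t)\in B$. It receives $3y\varepsilon/R$ if $(v,t)\in Y$ before the cut.

The balls that contain $(v,t)$ form a chain in which each ball is the input of the call that creates the next. By (6), their values $y$ sum to at most $\log n$. So the first kind of charge to $t$ totals at most $3\log n/R$.

Also by (6), the pair $(v,t)$ lies in the input of at most $\log n$ calls with $M\ge2$. Calls with $M=1$ make no cuts. The inequality $\xi/(e^\xi-1)\le e^{-\xi/2}$ for $\xi>0$ gives
$$3y\varepsilon\le e^{-3y/2}\le4^{-y}.$$
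By (7), the second kind of charge to $t$ totals at most $\log n/R$. Summing over the $R$ times proves the bound.

**Property (S1).** By (8), the running product of the factors $2^\chi e^{-C}$ is a supermartingale that starts at 1. With the bound on the total charge, this gives
$$\mathbb E\big[2^{N_v}\big]\le e^{4\log n}<n^6.$$
By Markov's inequality, $\Pr[N_v\ge8\log n]\le n^{-2}$. So with probability at least $1-1/n$, every label has at most $9\log n$ intervals. In that case (5) is the required sweep.

**Running time.** We store intervals by their endpoints, and restart as soon as some $N_v$ reaches $8\log n$. Until then there are $O(n\log n)$ intervals. Calls at the same recursion depth have disjoint inputs, and the depth is at most $1+\log n$, so there are polynomially many cuts. Since $R$ is a power of two, the binary digits of $\rho$ are independent, and each can be sampled in expected polynomial time. The expected number of attempts is at most $4/3$. ∎

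*Proof of Theorem 1.* Apply Lemma 4 with the sweeps of Lemma 5. The schedule in (b) comes from Lemma 1, and its lower bound is (2). ∎

### 4.3 Sweeps for structured graphs

By a *while-program* we mean a program built from atomic statements by sequencing, conditionals and while loops, with no other jumps. Its CFG has one label for each statement and test, and a final label $z$.

For a general CFG, a *loop nesting* chooses a header in each strongly connected component that contains a cycle, deletes the header, and continues recursively in the rest of the component. Its *depth* is the largest number of these cyclic components that contain one label. Loops may have several entries and exits.

**Theorem 2.** Theorem 1 holds with $K=O(1)$ for CFGs of while-programs, whatever their size and depth. It holds with $K=O(\Delta+1)$ for any CFG that is given with a loop nesting of depth $\Delta$.

*Proof.* By Lemma 4, it suffices to construct sweeps for each period $R$.

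**While-programs.** The keys
$$\alpha(v,t)=\left\lfloor\frac{t-d(s,v)}R\right\rfloor,\qquad\beta(v,t)=\left\lfloor\frac{t+d(v,z)}R\right\rfloor$$
are monotone. Let $S_{a,b}$ be the set of labels at which $(\alpha,\beta)$ takes the value $(a,b)$. This set depends only on $b-a$. Extend $(\alpha,\beta)$ by the topological position of the strongly connected component of $v$ in the subgraph induced by $S_{a,b}$. The resulting key is monotone and has one or two breakpoints per period.

Suppose that two labels share a value, and let $C\subseteq S_{a,b}$ be their component. A strongly connected set inside a sequence or a conditional lies in one of its parts. Inside a loop, it contains the test or lies in the body. By induction, $C$ lies in a loop whose test $x$ belongs to $C$.

All paths from $s$ into this loop, and from the loop to $z$, pass through $x$. So for $v\in C$,
$$d(s,v)+d(v,z)=d(s,x)+d(x,z)+d(x,v)+d(v,x).$$
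On $S_{a,b}$, the quantity $d(s,v)+d(v,z)$ lies strictly between $(b-a-1)R$ and $(b-a+1)R$. Hence $d(x,v)+d(v,x)<2R$ for all $v\in C$. As $|C|\ge2$, every label in $C$ lies on a cycle of cost less than $2R$. We have a $(2,2)$-sweep.

**Bounded depth.** We define a key on $U\times[R]$ recursively, starting with $U=V$. Its first entry at $(v,t)$ is the topological position of the component $C$ of $v$ in the subgraph induced by $U$. If $C$ has no cycle, the key ends there. Otherwise, let $x$ be the header of $C$, and append the truth values of
$$d(x,v)\le t\qquad\text{and}\qquad d(v,x)>R-1-t.$$
If they are $(1,0)$, as they always are for $v=x$, the key ends. Otherwise append the key for $U=C\setminus\{x\}$.

Both truth values are monotone, so the key is monotone. Each of the at most $\Delta$ relevant headers gives a label at most two breakpoints. Two distinct labels share a value only if it ends in $(1,0)$. Both then satisfy $d(x,v)+d(v,x)<R$, so both lie on cycles of cost less than $R$. By (5), we have a $(2\Delta+1,1)$-sweep. ∎

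## 5 Lower Bounds

We now show that a constant factor is impossible for unstructured code. A *feedback vertex set* is a set of labels that meets every directed cycle. The idea is that a short schedule yields many feedback vertex sets with little overlap.

**Lemma 6.** Let $F=V$, and suppose that $\ell(u,v)=c(v)$ for a function $c$ from labels to positive integers. Let $T_0=\max_v d(s,v)$ be finite, and let $\sigma$ be a schedule for $W_T$. Then there are feedback vertex sets $X_t$, one for each integer $t$ with $T_0\le t\le T-\max c$, such that each label $v$ lies in at most $c(v)\,|\sigma|_v$ of them.

*Proof.* Take the priority $\pi$ from Lemma 1, and put
$$X_t=\{v:\ \pi(v,t+c(v))>\pi(v,t)\}.$$
All pairs in this definition are live. If $(u,v)$ is an edge and $v\notin X_t$, then $\pi(u,t)<\pi(v,t+c(v))=\pi(v,t)$. This cannot hold all the way around a cycle, so $X_t$ is a feedback vertex set. The label $v$ has at most $|\sigma|_v$ breakpoints, and each of them puts $v$ into at most $c(v)$ sets. ∎

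**Theorem 3.** For infinitely many $n$, there is a CFG with $n$ labels, unit costs and at most two successors per label that has the following property. For $F=V$ and every $T\ge2\lceil\log n\rceil$, each schedule for $W_T$ has length $\Omega(nT)$, while
$$\sum_v m_T(v)=O(nT/\log n).$$

*Proof.* Erdős and Sachs [2] proved that, for every $\gamma\ge3$, there is a simple cubic graph $H$ with $N\le2^{O(\gamma)}$ vertices and no cycle shorter than $\gamma$.

Take as labels the $3N$ ordered pairs $(x,y)$ of adjacent vertices of $H$. Add an edge from $(x,y)$ to $(y,z)$ whenever $z\ne x$. Finally, add a binary tree of depth $\lceil\log 3N\rceil$, directed away from its root $s$, whose leaves are these labels. This gives $n=6N-1$ labels.

A directed cycle describes a closed walk in $H$ that never immediately reverses an edge. Such a walk contains a cycle of $H$. Hence $g(v)\ge\gamma=\Omega(\log n)$ for every label. By (1),
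$$\sum_v m_T(v)\le n(1+T/\gamma)=O(nT/\log n).$$

Let $X$ be a feedback vertex set. Deleting from $H$ the edges that underlie the pairs in $X$ must leave a forest. So $|X|\ge3N/2-(N-1)>N/2$. Since $T_0\le T/2$, Lemma 6 gives
$$|\sigma|\ge\sum_t|X_t|\ge(T-T_0)\,N/2\ge TN/4.\qquad∎$$

On these graphs, no order improves on lockstep execution by more than a constant factor.

The remaining factor $\log\log n$ is tied to a classical quantity. A *fractional feedback vertex set* is a function $x\ge0$ on the vertices whose sum on every directed cycle is at least 1.

**Theorem 4.** Suppose that every CFG with $n+1$ labels has, for $F=V$ and every $T$, a schedule with $|\sigma|_v\le K\,m_T(v)$ for all $v$. Consider a directed graph on $n$ vertices with weights $w\ge0$ and a fractional feedback vertex set $x$. Then it has a feedback vertex set of weight at most $K\sum_v w(v)x(v)$.

*Proof.* Add an entry $s$ with an edge to every vertex, and put $w(s)=x(s)=0$. For an integer $A\ge1$, give the edges into $v$ the cost $c(v)=\lfloor Ax(v)\rfloor+1$. Every cycle then costs at least $A$, so $m_T(v)\le1+T/A$. The sets of Lemma 6 have average weight at most
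$$\frac{K\,(1+T/A)}{T-\max c-T_0+1}\ \sum_v w(v)\,(Ax(v)+1).$$
Letting $T\to\infty$ and then $A\to\infty$ gives the bound. ∎

Seymour's bound on this integrality gap is $O(\log n\log\log n)$ [3, 4]. An asymptotic improvement of Theorem 1(b) would therefore improve his bound.

## 6 Application: Bounded Unrolling and Constant-Time Code

### 6.1 Acyclic unrollings

An *unrolling* of $G$ for $W_T$ is an acyclic graph of copies of labels in which every walk of $W_T$ can be traced. Bounded model checkers encode such graphs as formulas.

Any topological order of an unrolling is a schedule. Conversely, a schedule gives an unrolling with the same copies: for each edge $(u,v)$, connect each occurrence of $u$ to the next occurrence of $v$, if there is one. Theorem 1(b) and (2) thus give the following.

**Corollary 1.** Let each copy of $v$ have size $w(v)\ge0$. The minimum size of an unrolling for $W_T$ lies between $\sum_v w(v)m_T(v)$ and $K\sum_v w(v)m_T(v)$. A single unrolling satisfies the upper bound for all $w$.

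Suppose that every label lies on a walk from $s$ to $F$. Then by (1), as $T\to\infty$,
$$\frac1T\sum_v m_T(v)\ \longrightarrow\ \sum_v\frac1{g(v)}.$$
Up to the factor $K$, this sum is the number of symbolic steps needed per clock cycle to cover all paths. It can be computed by shortest-path searches. For the running example it is less than 2, whereas lockstep execution uses about $n$ steps per cycle.

### 6.2 Constant-time code

Lindner et al. [1] remark that the timing leak in their example can be removed by padding the branches of a loop body. Schedules give a method for arbitrary CFGs, including loops whose iteration counts depend on secrets.

Assume that each instruction $v$ has a branch-free *predicated* version. This version performs the instruction and updates a virtual program counter if that counter equals $v$, and otherwise leaves the program state unchanged. Assume also that it takes $w(v)$ cycles regardless of the data. Concatenating these versions along a word $\sigma$ gives straight-line code that always takes $\sum_v w(v)|\sigma|_v$ cycles. The code completes a run exactly when the run is a subsequence of $\sigma$. Theorem 1(b) and (2) therefore apply again.

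**Corollary 2.** Under these assumptions, every program whose runs lie in $W_T$ has a constant-time version that takes at most $K\sum_v w(v)m_T(v)$ cycles. If all walks in $W_T$ are feasible, then every concatenation of the predicated instructions that completes all runs takes at least $\sum_v w(v)m_T(v)$ cycles.

## 7 Related Work

The setting comes from Lindner et al. [1], who use concrete program counters, merge states at equal labels, and track the cycle counter as an interval. They prove soundness and evaluate particular strategies. Our priorities supply a strategy for their rules with a bound for every CFG.

Hansen et al. [5] study state merging for binaries, and Kuznetsov et al. [6] study its interaction with search order and solver cost. Veritesting [7] merges acyclic regions. Gustafsson and Ermedahl [8] compare merge points and merge orders in WCET analysis. In bounded model checking, CBMC [9] unwinds individual loops, and Ganai and Gupta [10] balance paths and loops so that fewer labels are reachable at each depth. We know of no earlier bound relative to the optimal unrolling of an arbitrary CFG. Predication against control-flow leaks appears in Molnar et al. [11], and ObliVM [12] coalesces nested loops to avoid multiplying their bounds.

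The closest graph-theoretic results are the path covers of Haeupler, Jiang and Saranurak [13] and the padded decompositions of Li [14]. For one given length $d$, a path cover duplicates vertices so that all paths of length at most $d$ survive, while strongly connected components have diameter $d\cdot\operatorname{polylog}n$. This yields a polylogarithmic bound on the total size of an unrolling when all labels have similar $g(v)$. Theorem 1 handles all values of $g(v)$ together and bounds the copies of each label separately. Its factor is $O(\log n\log\log n)$, independently of the costs and the budget.

Lemma 5 uses several ideas from low-diameter decompositions. The choice of $j$ is Seymour's [3]. Truncated exponential radii are due to Bartal [15], and rates that depend on the growth of balls appear in Abraham, Bartal and Neiman [16]. Removing small inward and outward balls until a core remains is from Bernstein, Nanongkai and Wulff-Nilsen [17]. Bringmann et al. [18] combine such ideas to obtain directed decompositions with loss $O(\log n\log\log n)$. These decompositions bound the probability that a given edge is cut, whereas a schedule must serve all walks at once. For this we let the radii move with the clock, and bound an exponential moment of each label's number of intervals. Graphs of high girth, as in Theorem 3, are a standard source of logarithmic lower bounds in this area.

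## 8 Conclusion

For every CFG, the number of symbolic steps needed to cover all paths within a time budget is determined, up to a factor $O(\log n\log\log n)$, by the worst-case execution counts of the individual instructions. A priority on labels and cycle counts attains this bound with existing inference rules. The factor is constant for while-programs and at least logarithmic for some unstructured programs.

We have not closed the gap of $\log\log n$ between our upper and lower bounds, optimized the constants, or implemented the construction. Further questions are how to schedule while indirect jump targets are still being discovered, and how to account for the solver cost of merged states.
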